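\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Risk}{\mathcal{R}^*}
\newcommand{\Lap}{\mathrm{Lap}}

\title{The Price of Linearization in Federated Learning\\ with Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In differentially private inexact ADMM and related federated algorithms, each message is a freshly randomized function of the losses linearized at one public point, and the pure privacy costs of the messages are added up. We determine the best accuracy of all such protocols, allowing any noise, any server computation and any finite number of iterations. Consider convex $1$-Lipschitz losses on the unit ball of $\mathbb{R}^d$, with $I$ records split evenly among $P$ agents and a total budget $\epsilon\in[P/I,1]$. For $d$ above an absolute constant, the minimax excess empirical risk is, up to logarithmic factors,
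\[
\min\Big\{1,\ \sqrt{\frac{d}{\epsilon I}},\ \frac{d\sqrt{\max\{P,d\}}}{\epsilon I}\Big\}.
\]
Thus even a single agent who holds all the data can miss the unrestricted rate $d/(\epsilon I)$ by a factor of nearly $\sqrt d$. The lower bound treats the affine pieces of one loss as players in a communication game. It also shows that $\widetilde\Omega(d\min\{d,\alpha^{-2}\})$ one-bit questions about values and subgradients are needed to minimize a convex function to accuracy $\alpha$. The upper bound at high accuracy comes from a cutting-plane method that finds, by cheap scalar queries, which agents should spend their budget on a subgradient.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we find the optimal trade-off between privacy and accuracy for a broad class of federated learning algorithms with pure differential privacy (DP). The class is modeled on the inexact alternating direction method of multipliers (IADMM) of Ryu and Kim \cite{RK}. There, each agent linearizes its loss at a public point, perturbs the resulting subproblem with Laplace noise, and reports the solution. Privacy is proved for one iteration and extended to the whole run by composition. Linearization is what allows that analysis to handle nonsmooth losses.

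This template leaves many choices open: objective or output perturbation, a proximal term or a trust region, the noise distribution, and the work done by the server. Ryu and Kim compare several of them experimentally, and close by suggesting that smaller noise at the same privacy level would improve the accuracy further. We ask how much all of these choices together can gain in the worst case.

The answer depends on the dimension. For a bounded number of agents and $\epsilon I\le d^2/\ln^2 d$, nothing in the class improves on their proximal algorithm by more than a factor $O(\sqrt{\ln d})$. When $\epsilon I$ is much larger than $d^2$, a polynomially better rate is available, and we identify it. In both regimes, linearizing costs as much as splitting the data among $d$ agents.

\textbf{Related Work.}
A trusted curator can achieve excess empirical risk $\Theta(\min\{1,d/(\epsilon I)\})$ under pure DP \cite{BST}. Under approximate DP, noisy gradient methods are optimal up to logarithms, both centrally \cite{BST} and without a trusted server \cite{LR,GLZW}. Under pure DP, gradient descent with Laplace noise and basic composition gives only $\sqrt{d/(\epsilon I)}$. Lin et al.\ \cite{LWMW} point out this gap and avoid it by post-processing the final model, which does not give pure DP for the messages. We know of no earlier proof that the gap persists for every randomizer and every server.

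Lower bounds for private or quantized \emph{stochastic} gradients \cite{ACMT} rely on a fresh sample in each query. They do not apply to an agent that evaluates its empirical loss exactly, as often as it likes. The closest work is that of Menart and Nikolov \cite{MN}, who bound the number of calls to private and to information-limited gradient oracles. For $\Gamma$ bits per call and accuracy $\alpha$, their bound is $\Omega(\min\{d/(\alpha^2\Gamma),\,d/\log(1/\alpha)\})$. It never exceeds order $d$, whereas a bound on accuracy must hold for any number of calls. For arbitrary one-bit questions about first-order information, Basu et al.\ \cite{BJKM} proved bounds of $\widetilde\Omega(d^{8/7})$ and $\widetilde O(d^2)$ at inverse polynomial accuracy.

Our lower bound uses the distributed data processing inequality of Braverman et al.\ \cite{BGMNW}, which rests on an inequality of Jayram \cite{Jay}. The link between pure DP and information cost is due to McGregor et al.\ \cite{MMPRTV}. We split a randomizer into a data-independent part and a remainder, as in Joseph et al.\ \cite{JMNR}. Maxima of linear functions are classical hard instances \cite{NY}. Our first algorithm adapts the randomizer of Duchi et al.\ \cite{DJW}. The second draws on cutting-plane models \cite{Kel}, Gr\"unbaum's inequality \cite{Gru} and annealing \cite{KV}. Salgia et al.\ \cite{SPCZ} have used noisy cutting planes for distributed learning under approximate DP.

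\textbf{Contributions.}
For the protocols of Definition \ref{def:protocol}, under Assumption \ref{ass}, we give the following.
\begin{itemize}
\itemsep0em
\item The minimax excess risk, up to logarithmic factors, for every number of agents and every $d$ above an absolute constant (Theorem \ref{thm:main}).
\item An algorithm whose error bound $\widetilde O(d^{3/2}/(\epsilon I))$ does not grow with $P$ until $P$ exceeds $d$ (Theorem \ref{thm:upper}).
\item A reduction from exact first-order oracles to multiparty communication. It gives the lower bound (Theorem \ref{thm:lower}), removes the cap of order $d$ in the bit bound of \cite{MN}, and closes the polynomial gap in \cite{BJKM} (Corollary \ref{cor:bits}).
\end{itemize}

\textbf{Organization and Notation.}
Section \ref{sec:model} defines the model and states the main theorem. Section \ref{sec:alg} presents the algorithms and Section \ref{sec:lower} the lower bound. Proofs are in the Appendix.

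We write $[A]=\{1,\dots,A\}$, and $\|\cdot\|$ for the Euclidean norm. $\Lap(b)$ is centered Laplace noise of scale $b$, independent across coordinates. Entropy $\mathsf H$ and mutual information $\MI$ are in nats. The symbols $c,C,d_0$ denote positive absolute constants.

\section{Federated Learning Model}\label{sec:model}

\textbf{Distributed ERM.}
Each agent $p\in[P]$ holds $n$ records $x_{p1},\dots,x_{pn}$, and $I=nP$. With $\W$ the unit ball of $\mathbb{R}^d$, the empirical risk minimization (ERM) problem is
\[
F^*:=\min_{w\in\W}F(w),\qquad F:=\sum_{p=1}^P f_p,\qquad f_p(w):=\frac1I\sum_{i=1}^n\ell(w;x_{pi}).
\]

\begin{assumption}\label{ass}
(i) A record $x$ is any convex $1$-Lipschitz function $\ell(\cdot;x)$ on $\mathbb{R}^d$ with $|\ell(0;x)|\le1$, together with a measurable choice of subgradients $\ell'(\cdot;x)$. (ii) $1/n\le\epsilon\le1$.
\end{assumption}

We write $f_p'$ for the resulting subgradient of $f_p$. On $\W$, replacing one record changes $f_p$ by at most $4/I$, and changes $f'_p$ by at most $2\sqrt d/I$ in the $\ell_1$ norm.

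\textbf{Linearized Protocols.}
The next definition keeps the structure of \cite{RK} and frees every design choice.

\begin{definition}\label{def:protocol}
A \emph{linearized protocol with budget $\epsilon$} has an arbitrary finite number of steps. In step $t$ the server uses its random seed and the earlier messages to choose an agent $p_t$, a point $z^t\in\mathbb{R}^d$, levels $\epsilon_{t1},\dots,\epsilon_{tn}\ge0$ and a randomizer $R_t$. The agent applies $R_t$, with fresh randomness, to the list
\[
\big(\ell(z^t;x_{p_ti}),\ \ell'(z^t;x_{p_ti})\big)_{i\in[n]}
\]
and publishes the result. We require that
\begin{itemize}
\itemsep0em
\item[(i)] replacing record $i$ changes the probability of any set of messages in step $t$ by a factor at most $e^{\epsilon_{ti}}$;
\item[(ii)] $\sum_{t:\,p_t=p}\epsilon_{ti}\le\epsilon$ for all $p$ and $i$, on every run.
\end{itemize}
The seed and the messages form the \emph{transcript}. The output $\hat w\in\W$ is a function of the transcript.
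\end{definition}

By basic composition the transcript is $\epsilon$-DP. Both algorithms of \cite{RK} are of this form, because their subproblems depend only on public variables and on $f_p'(z)$ plus Laplace noise. Here we calibrate that noise to the data-independent bound $2\sqrt d/I$. (In \cite{RK} the scale is computed from the agent's own data, which the usual guarantee for the Laplace mechanism does not cover.) The definition also admits output perturbation as in \cite{Huang} with pure-DP noise, clipping, secret subsampling, disjoint batches, quantization, momentum at the server, and adaptive allocation of the budget.

Let $\Risk$ be the infimum, over linearized protocols with budget $\epsilon$, of the supremum over datasets of $\E F(\hat w)-F^*$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, for all $d\ge d_0$ and $P\ge1$,
\[
\frac{c\,\Psi}{\ln^{3/2}d}\ \le\ \Risk\ \le\ C\ln^4(2I)\,\Psi,
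\qquad
\Psi:=\min\Big\{1,\ \sqrt{\frac{d}{\epsilon I}},\ \frac{d\sqrt{\max\{P,d\}}}{\epsilon I}\Big\}.
\]
\end{theorem}
\begin{proof}
The output $0$ has excess risk at most $1$, and Theorem \ref{thm:upper} gives the other two upper bounds. The lower bound is Theorem \ref{thm:lower}(a) if $P\le d$ and Theorem \ref{thm:lower}(b) if $P>d$.
\end{proof}

\section{Near-Optimal Linearized Algorithms}\label{sec:alg}

We give one algorithm for each nontrivial term of $\Psi$.

\textbf{One-Bit Subgradient Method.}
Algorithm \ref{alg:bit} samples agents independently. An agent who is drawn unusually often gives weaker answers, which the server reweights. Put $T_0:=\lfloor\epsilon n\rfloor$, and $\kappa:=\E|v_1|$ for $v$ uniform on the unit sphere.

\begin{algorithm}[h]
\caption{One-bit subgradient method.}\label{alg:bit}
\begin{algorithmic}[1]
\State Set $z^1=0$ and $\eta=(dPT_0)^{-1/2}$.
\For{$t\in[PT_0]$}
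\State Draw $p\in[P]$ and a unit vector $v$ uniformly.
\State Set $a=2(1+\lfloor j/T_0\rfloor)^2$, where $j$ counts the earlier draws of $p$.
\State Agent $p$ sends $y\in\{\pm1\}$ with mean $\frac1{3an}\sum_i\|\ell'(z^t;x_{pi})\|\,\mathrm{sign}\langle\ell'(z^t;x_{pi}),v\rangle$.
\State Let $z^{t+1}$ be the projection of $z^t-3\eta a\,y\,v/\kappa$ onto $\W$.
\EndFor
\State Output the average of $z^1,\dots,z^{PT_0}$.
\end{algorithmic}
\end{algorithm}

\textbf{Selective Cutting Planes.}
A standard cutting-plane method asks every agent for about $d$ subgradients, which costs an extra factor $\sqrt{\min\{P,d\}}$ in accuracy. Algorithm \ref{alg:cut} asks only one group of agents per round.

Split the agents into $G:=\min\{P,d\}$ groups of sizes $P_g\le q:=\lceil P/G\rceil$. Let $F_g$ be the sum of $f_p$ over group $g$, and set
\begin{equation}\label{eq:par}
\Lambda:=\lceil100\ln(2I)\rceil,\quad N:=250\,d\Lambda,\quad T:=\Lambda N,\quad
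\sigma:=\frac{\sqrt q}{\epsilon I},\quad \alpha:=12\Lambda^2T\sqrt d\,\sigma .
\end{equation}
If $\alpha>1$, the algorithm outputs $0$. So assume $\alpha\le1$. Since $\sigma\ge1/I$, we then have $d\le I$ and $d\Lambda/\alpha\le I$.

The server keeps a convex model $m_g$ of each $F_g$, with sum $m:=\sum_g m_g$. It queries at the mean of a Gibbs distribution for $m$. Each group reports one number, at a random precision $h_g$, and these probes locate a group whose model is too low. The algorithm has at most $\Lambda$ phases, hence at most $T$ rounds. The server is assumed to compute Gibbs means exactly; we make no claim about its running time.

\begin{algorithm}[h]
\caption{Selective cutting planes.}\label{alg:cut}
\begin{algorithmic}[1]
\State Set $m_g\equiv-2P_g/P$ and $k_g=0$ for all $g$.
\For{each phase $\gamma=1,\frac12,\frac14,\dots$ with $\gamma\ge\alpha$}
\State Set $\beta=d\Lambda/\gamma$.
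\For{$N$ rounds}
\State Let $\mu$ have density proportional to $e^{-\beta m}$ on $\W$, and let $z$ be its mean.
\State For each $g$, draw $h_g$ independently and uniformly from $[1/\beta,\,1/\beta+\gamma]$.
\State Each agent $p$ of each group $g$ sends $f_p(z)+\Lap(h_g/(\Lambda\sqrt q))$. Let $\hat v_g$ be the group's sum.\label{ln:probe}
\If{some $g$ has $\hat v_g-\E_\mu m_g\ge2h_g$}
\State Take the first such $g$ and increase $k_g$ by one.
\State Its agents send $f_p'(z)+\Lap(6\Lambda k_g\sqrt d/(\epsilon I))$. Let $\hat s$ be the sum.\label{ln:grad}
\State Make a \emph{cut}: $m_g(w)\leftarrow\max\{m_g(w),\ \hat v_g-h_g+\langle\hat s,w-z\rangle\}$.
\EndIf
\EndFor
\EndFor
\State For every point $z$ used above, each agent sends $f_p(z)+\Lap(12T/(\epsilon I))$.\label{ln:final}
\State Output the point with the smallest reported sum.
\end{algorithmic}
\end{algorithm}

A probe in line \ref{ln:probe} has privacy level $4\Lambda\sigma\epsilon/h_g$. We add one \emph{safeguard}: if the levels of some group's probes are about to exceed $\epsilon/3$ in total, the server stops and outputs $0$.

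\subsection{Privacy Analysis}

\begin{proposition}\label{prop:privacy}
Under Assumption \ref{ass}, Algorithms \ref{alg:bit} and \ref{alg:cut} are linearized protocols with budget $\epsilon$.
\end{proposition}
\begin{proof} See Appendix \ref{apx:privacy}. \end{proof}

\subsection{Convergence Analysis}

We measure the progress of Algorithm \ref{alg:cut} by the soft minimum of the model,
\[
\Phi:=-\frac1\beta\ln\Big(\frac1{\mathrm{vol}\,\W}\int_\W e^{-\beta m(w)}\,dw\Big).
\]
Every cut raises $\Phi$, however noisy its slope is. A cut is also likely to be found as long as $F(z)$ is well above $\Phi$.

\begin{proposition}\label{prop:round}
In every round of Algorithm \ref{alg:cut} the following hold.
\begin{itemize}
\itemsep0em
\item[(i)] $\min_\W m\le\E_\mu m\le\Phi$. If $m$ is $2\sqrt d$-Lipschitz, then also $\Phi\le\min_\W m+\gamma$.
\item[(ii)] A cut increases $\Phi$ by at least $1/(4\beta)$.
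\item[(iii)] If $F(z)>\Phi+\gamma$, then with probability at least $1/5$ over $(h_g)_g$, some group has $F_g(z)-\E_\mu m_g\ge3h_g$.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix \ref{apx:round}. \end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, for all $d,P\ge1$, the expected excess risks of Algorithms \ref{alg:bit} and \ref{alg:cut} are at most, respectively,
\[
C\sqrt{\frac d{\epsilon I}}\qquad\text{and}\qquad C\ln^4(2I)\,\frac{d\sqrt{\max\{P,d\}}}{\epsilon I}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{apx:upper}. \end{proof}

\section{Lower Bound}\label{sec:lower}

\textbf{An Estimation Game.}
Let $0<\delta\le1/2$ and let $\theta$ be uniform on $\{\pm1\}^d$. Player $k\in[K]$ holds $X_k\in\{\pm1\}^d$. Given $\theta$, all entries are independent, with $\E X_{kj}=\delta\theta_j$. Write $X=(X_k)_k$, and write $\MI_\theta$ for mutual information at a fixed $\theta$.

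Call a random variable $\Pi$ \emph{rectangular} if, given $(\theta,X)$, it has a density $\prod_kq_k(\pi,X_k)$ with respect to a fixed measure. A public conversation among the players is an example. The next lemma is a version of the inequality of \cite{BGMNW}. We include a proof of the exact form we need.

\begin{lemma}[after \cite{BGMNW,Jay}]\label{lem:sdpi}
Let $\Pi$ be rectangular, with $\MI_\theta(X;\Pi)\le B$ for all $\theta$. Then every function $\hat w(\Pi)\in\W$ satisfies $|\E\langle\hat w,\theta\rangle|\le8\delta\sqrt B$.
\end{lemma}
\begin{proof} See Appendix \ref{apx:sdpi}. \end{proof}

\textbf{One Loss as Many Players.}
Take $K=d$ and define
\begin{equation}\label{eq:hard}
\varphi(w):=\max_{k\in[d]}\ \langle X_k,w\rangle/\sqrt d .
\end{equation}
The \emph{winner} at $w$ is the largest maximizing index $k$, and we set $\varphi'(w):=X_k/\sqrt d$. Let a fixed set of $M$ records equal $\varphi$, and let all other records be zero.

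An agent who holds $\varphi$ knows every $X_k$. Yet each of its linearized messages could have been produced by the winner alone. To make the transcript rectangular, the players must establish who the winner is without revealing much else. This must work even when the server has steered $w$ extremely close to a tie.

\begin{proposition}\label{prop:cert}
Let $d\ge2$. For every $w\in\mathbb{R}^d$ there is a function $A_w(X)$ such that
\begin{itemize}
\itemsep0em
\item[(i)] $A_w(X)$ determines the winner at $w$;
\item[(ii)] each level set of $A_w$ is a product of sets, one for each player;
\item[(iii)] $\mathsf H(A_w(X))\le2\ln(2d^3)$ whenever $X_1,\dots,X_d$ are independent, whatever their laws.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix \ref{apx:cert}. \end{proof}

Publishing $A_w(X)$ in every step would be too costly, since the number of steps is unrestricted. We publish it with a probability bounded by the privacy spent in that step.

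\begin{proposition}\label{prop:sim}
Let $d\ge6$. On the dataset above, the transcript of any linearized protocol with budget $\epsilon$ can be realized as a function of a rectangular $\Pi$ with $\MI_\theta(X;\Pi)\le8\epsilon M\ln d$ for all $\theta$.
\end{proposition}
\begin{proof} See Appendix \ref{apx:sim}. \end{proof}

Lemma \ref{lem:sdpi} and Proposition \ref{prop:sim} lead to the following bounds.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold and let $d\ge d_0$. Then
\begin{align*}
\text{(a)}\quad&\Risk\ge c\min\Big\{1,\ \sqrt{\frac d{\epsilon I\ln d}},\ \frac{d^{3/2}}{\epsilon I\ln^{3/2}d}\Big\}&&\text{for all }P\ge1,\\
\text{(b)}\quad&\Risk\ge c\min\Big\{1,\ \sqrt{\frac d{\epsilon I}},\ \frac{d\sqrt P}{\epsilon I}\Big\}&&\text{for all }P\ge64.
\end{align*}
\end{theorem}
\begin{proof} See Appendix \ref{apx:lower}. \end{proof}

\begin{remark}[DP-IADMM-Prox]
Suppose $\epsilon I\ge d\sqrt P$. Run the proximal algorithm of \cite{RK} for $\tau=\lceil\epsilon I/(d\sqrt P)\rceil$ iterations, with per-iteration level $\epsilon/\tau$, unit penalty and zero initial multipliers. Their Theorem 2 bounds the error by $O\big((1+Pd^2\tau^2/(\epsilon I)^2)/\sqrt\tau\big)=O\big(P^{1/4}\sqrt{d/(\epsilon I)}\big)$. For bounded $P$ and $\epsilon I\le d^2/\ln^2d$, part (a) shows that this is within $O(\sqrt{\ln d})$ of the best linearized protocol.
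\end{remark}

\begin{remark}[When linearization is free]
The proof of (b) uses only that the transcript is $\epsilon$-DP and that its likelihood factors over the agents. This is true of every $\epsilon$-DP public conversation among agents with independent private randomness. Hence, for $P\ge d\ge d_0$, our algorithms are optimal up to logarithms among all such protocols.
\end{remark}

The same reduction gives a result that does not involve privacy.

\begin{corollary}\label{cor:bits}
Let $d\ge d_0$ and $0<\alpha\le1/8$. Suppose that in each of $\tau$ steps a randomized method adaptively chooses a point and a $\Gamma$-bit function of the value and subgradient at that point, and learns the result. If it minimizes every loss of Assumption \ref{ass}(i) over $\W$ to expected accuracy $\alpha$, then
\[
\tau\,(\Gamma+\ln d)\ \ge\ c\min\{d/\alpha^2,\ d^2/\ln d\}.
\]
\end{corollary}
\begin{proof} See Appendix \ref{apx:lower}. \end{proof}

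For $\Gamma=1$ this matches, up to logarithms, the $O(d/\alpha^2)$ steps of the one-bit subgradient method and the $\widetilde O(d^2)$ bound of \cite{BJKM}.

\section{Conclusion}

We determined, up to logarithms, the minimax risk of federated protocols that linearize convex Lipschitz losses at public points and add up pure privacy costs. With few agents and a large dimension, inexact ADMM with Laplace noise is already nearly optimal in this class. With more data, selective cutting planes achieve a polynomially better rate.

Theorem \ref{thm:lower}(a) does not cover messages that combine several query points, noise correlated across steps, hidden iterates, or privacy proofs sharper than basic composition. It shows that approaching the rate $d/(\epsilon I)$ requires leaving Definition \ref{def:protocol} in some such way. The rate for agents who take a fixed number of local steps per message remains open.

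\begin{thebibliography}{99}
\itemsep0em
\bibitem{ACMT} J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979, 2021.
\bibitem{BST} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{BJKM} A. Basu, H. Jiang, P. Kerger, M. Molinaro. Information complexity of mixed-integer convex optimization. IPCO, 2023.
\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
\bibitem{DJW} J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. J. Amer. Statist. Assoc., 2018.
\bibitem{GLZW} C. Gao, A. Lowy, X. Zhou, S. Wright. Private heterogeneous federated learning without a trusted server revisited. arXiv:2407.09690, 2024.
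\bibitem{Gru} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.
\bibitem{Huang} Z. Huang, R. Hu, Y. Guo, E. Chan-Tin, Y. Gong. DP-ADMM: ADMM-based distributed learning with differential privacy. arXiv:1808.10101, 2018.
\bibitem{Jay} T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.
\bibitem{JMNR} M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.
\bibitem{KV} A. Kalai, S. Vempala. Simulated annealing for convex optimization. Math. Oper. Res., 2006.
\bibitem{Kel} J. Kelley. The cutting-plane method for solving convex programs. J. SIAM, 1960.
\bibitem{LWMW} Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
\bibitem{LR} A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. arXiv:2106.09779, 2021.
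\bibitem{MMPRTV} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.
\bibitem{MN} M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
\bibitem{NY} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.
\bibitem{RK} M. Ryu, K. Kim. Differentially private federated learning via inexact ADMM. arXiv:2106.06127, 2021.
\bibitem{SPCZ} S. Salgia, N. Pavlovic, Y. Chi, Q. Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222, 2025.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:privacy}}\label{apx:privacy}

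In both algorithms each message has the form required by Definition \ref{def:protocol}. It remains to add up the levels.

In Algorithm \ref{alg:bit}, each value of $y$ has probability at least $1/3$. Replacing a record changes that probability by at most $1/(3an)$, so the level is $1/(an)$. The total for one agent is at most $(T_0/n)\sum_{r\ge1}1/(2r^2)\le\epsilon$.

In Algorithm \ref{alg:cut}, the level of a message is its $\ell_1$ sensitivity divided by its noise scale. The safeguard limits line \ref{ln:probe} to $\epsilon/3$. The $k$th message of an agent in line \ref{ln:grad} has level $\epsilon/(3\Lambda k)$. These levels sum to at most $\epsilon/3$, because $1+\ln T\le\Lambda$. Line \ref{ln:final} has at most $T$ messages per agent, each of level $\epsilon/(3T)$. \qed

\subsection{Proof of Proposition \ref{prop:round}}\label{apx:round}

(i) The relative entropy of $\mu$ with respect to the uniform law on $\W$ equals $\beta(\Phi-\E_\mu m)$ and is nonnegative. This gives the first claim.

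For the second, let $w_0$ minimize $m$ on $\W$ and put $r=1/(4\sqrt d\,\beta)\le1$. The set $w_0+r(\W-w_0)\subseteq\W$ has relative volume $r^d$, and $m\le m(w_0)+1/\beta$ on it. Since $d\le I$ and $\beta\le I$,
\[
\Phi-m(w_0)\le\frac{1+d\ln(4\sqrt d\,\beta)}\beta\le\frac{d\Lambda}\beta=\gamma .
\]

(ii) Let $\psi(w):=\hat v_g-h_g+\langle\hat s,w-z\rangle-m_g(w)$, with $m_g$ taken before the cut. The function $\psi$ is concave, and the cut replaces $m$ by $m+\max\{\psi,0\}$. As $z$ is the mean of $\mu$,
\[
\E_\mu\psi=\hat v_g-h_g-\E_\mu m_g\ge h_g\ge1/\beta .
\]
We use a standard form of Gr\"unbaum's argument. Marginals of log-concave functions are log-concave \cite{Pre}, so $S(t):=\mu(\psi\ge t)$ is log-concave. Under $\mu$, the variable $S(\psi)$ stochastically dominates a uniform variable on $[0,1]$. By Jensen's inequality,
\[
\ln S(\E_\mu\psi)\ge\E_\mu\ln S(\psi)\ge-1 .
\]
Hence $\psi\ge1/\beta$ on a set of $\mu$-measure at least $1/e$. The cut therefore multiplies $\int_\W e^{-\beta m}$ by at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$.

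(iii) Let $u_g:=F_g(z)-\E_\mu m_g$. By (i), $\sum_gu_g\ge F(z)-\Phi>\gamma$. The events $\{3h_g\le u_g\}$ are independent, with probabilities $\min\{1,(u_g/3-1/\beta)_+/\gamma\}$. Either one of these probabilities equals $1$, or their sum is at least $1/3-G/(d\Lambda)\ge1/4$. So one of the events occurs with probability at least $1-e^{-1/4}>1/5$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{apx:upper}

Fix the dataset and a minimizer $w^*\in\W$ of $F$.

\textbf{Algorithm \ref{alg:bit}.}
For every vector $s$ we have $\E_v[\|s\|\,\mathrm{sign}\langle s,v\rangle\,v]=\kappa s$. Hence, given the past, $\hat s^t:=3ayv/\kappa$ has mean $\sum_pf_p'(z^t)$, which is a subgradient of $F$.

H\"older's inequality with $\E v_1^2=1/d$ and $\E v_1^4\le3/d^2$ gives $\kappa^2\ge1/(3d)$. The count $j$ is binomial with mean at most $T_0$, and $T_0\ge1$, so $\E j^4\le15T_0^4$. Therefore $\E\|\hat s^t\|^2\le27d\,\E a^2\le Cd$.

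Now take expectations in
\[
\|z^{t+1}-w^*\|^2\le\|z^t-w^*\|^2-2\eta\langle\hat s^t,z^t-w^*\rangle+\eta^2\|\hat s^t\|^2
\]
and sum over $t$. By convexity, the expected excess risk of the average is at most $1/(2\eta PT_0)+C\eta d/2$. The first bound follows because $PT_0\ge\epsilon I/2$.

\textbf{Algorithm \ref{alg:cut}.}
By \eqref{eq:par} and $dq\le2\max\{P,d\}$, it suffices to bound the expected excess risk by $10\alpha$. This is trivial if $\alpha>1$. Otherwise consider the run without the safeguard. We define three good events.

\emph{Budget.} The probe levels of one group are independent across rounds. Each is at most $4\Lambda\sigma\epsilon\beta\le\epsilon/(750\Lambda^2)$. Moreover $\E[1/h_g]=\ln(1+d\Lambda)/\gamma\le\Lambda/(2\alpha)$, so their sum has mean at most $2\Lambda^2T\sigma\epsilon/\alpha\le\epsilon/6$. By the Chernoff bound, the safeguard is never triggered, except with probability $Ge^{-\Lambda}$.

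\emph{Noise.} Independent $\Lap(1)$ variables $\xi_i$ satisfy $\E e^{t\xi_i}\le e^{2t^2}$ for $|t|\le1/2$. Thus, for any fixed vector $b$,
\[
\Prob\Big(\Big|\sum_ib_i\xi_i\Big|>\Lambda\|b\|\Big)\le4e^{-\Lambda/2}.
\]
We apply this at most $4dT$ times, each time conditionally on the past. Except with probability $16dTe^{-\Lambda/2}$, all of the following hold.
\begin{itemize}
\itemsep0em
\item Every probe satisfies $|\hat v_g-F_g(z)|\le h_g$.
\item The noise $\zeta$ in the $k$th slope of a group satisfies $\langle\zeta,w^*-z\rangle\le12\Lambda^2k\sqrt d\,\sigma=\alpha k/T$ and $\|\zeta\|_\infty\le\alpha k/(2T)$.
\item Every sum reported in line \ref{ln:final} is within $12\Lambda T\sqrt P/(\epsilon I)\le\alpha$ of $F(z)$. Here we used $P\le dq$.
\end{itemize}
On this event the subgradient inequality gives $m_g(w^*)\le F_g(w^*)+\alpha k_g/T$ at all times. Also $m_g$ has Lipschitz constant at most $P_g/P+\sqrt d\,\alpha k_g/(2T)$. There is at most one cut per round, so $\sum_gk_g\le T$. Hence, at all times,
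\begin{equation}\label{eq:valid}
m(w^*)\le F^*+\alpha,\qquad m\text{ is }2\sqrt d\text{-Lipschitz}.
\end{equation}

\emph{Sampling.} Call a round \emph{accurate} if $F(z)\le\Phi+\gamma$. Call it \emph{lucky} if some group has $F_g(z)-\E_\mu m_g\ge3h_g$. By Proposition \ref{prop:round}(iii), each round is accurate or lucky with conditional probability at least $1/5$. By comparison with a binomial variable and Hoeffding's inequality, every phase has at least $N/10=25d\Lambda$ such rounds, except with probability $\Lambda e^{-5d\Lambda}$.

Since $d\le I$, the three failure probabilities sum to at most $1/I\le\alpha$. Assume that none of the failures occurs. Then every lucky round makes a cut.

We show by induction that each phase starts with $\min_\W m\ge F^*-4\gamma$ and contains an accurate round. In the first phase, $m\equiv-2$ and $F^*\le1$, so the starting inequality holds. Suppose it holds for some phase. The model only increases, so Proposition \ref{prop:round}(i), \eqref{eq:valid} and $\alpha\le\gamma$ give
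\[
F^*-4\gamma\le\Phi\le F^*+2\gamma
\]
before and after every round of that phase. By Proposition \ref{prop:round}(ii), the phase has at most $24\gamma\beta=24d\Lambda$ cuts. It therefore has an accurate round. In that round,
\[
F^*\le F(z)\le\Phi+\gamma\le\min_\W m+2\gamma\le F^*+3\gamma .
\]
In particular $\min_\W m\ge F^*-4(\gamma/2)$, which completes the induction.

The last phase has $\gamma<2\alpha$, so some query point has excess risk at most $6\alpha$. The selected point then has excess risk at most $8\alpha$. The excess risk never exceeds $2$, so the failures add at most $2\alpha$ to its expectation. \qed

\subsection{Proof of Lemma \ref{lem:sdpi}}\label{apx:sdpi}

Fix $\theta$ and $j$, and let $\theta^j$ be $\theta$ with coordinate $j$ negated. For $S\subseteq[K]$, let $p_S$ be the density of $\Pi$ when the players in $S$ sample under $\theta^j$ and the others under $\theta$. Put $v_S:=\sqrt{p_S}$, a unit vector in $L^2$, and $D(S):=\|v_S-v_\emptyset\|^2$.

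\emph{From all players to one.} For disjoint $S$ and $S'$, rectangularity gives $p_Sp_{S'}=p_\emptyset\,p_{S\cup S'}$. Hence $D(S\cup S')=\|v_S-v_{S'}\|^2$. Let $S_1,\dots,S_r$ partition $[K]$, with $r$ even and empty blocks allowed. Then
\[
\sum_{a<b}D(S_a\cup S_b)=\sum_{a<b}\|v_{S_a}-v_{S_b}\|^2\le r\sum_aD(S_a).
\]
A uniform perfect matching contains each pair with probability $1/(r-1)$. So some pairing of the blocks multiplies $\sum_aD(S_a)$ by at most $r/(r-1)$. Start from the singletons, padded with empty blocks to a power of two, and merge repeatedly. Since $\prod_{i\ge1}(1-2^{-i})^{-1}<4$, we get $D([K])\le4\sum_kD(\{k\})$.

\emph{One player.} Let $Y=\theta_jX_{kj}$. The likelihood ratio of $X_k$ under $\theta^j$ against $\theta$ is
\[
\frac{1-\delta Y}{1+\delta Y}=1-\frac{2\delta(Y-\delta)}{1-\delta^2},
\]
and $p_{\{k\}}/p_\emptyset$ is its conditional mean given $\Pi$. Using $(\sqrt x-1)^2\le(x-1)^2$ and then Pinsker's inequality,
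\[
D(\{k\})\le\frac{4\delta^2}{(1-\delta^2)^2}\,\E_\theta\big(\E_\theta[Y\mid\Pi]-\delta\big)^2\le15\delta^2\,\MI_\theta(X_{kj};\Pi).
\]

\emph{All coordinates.} Write $D_j(\theta)$ for $D([K])$. The entries of $X$ are independent at fixed $\theta$, so $\sum_{k,j}\MI_\theta(X_{kj};\Pi)\le B$. Thus $\sum_jD_j(\theta)\le60\delta^2B$.

Let $p^\theta$ be the density of $\Pi$ under $\theta$. By symmetry, Cauchy--Schwarz, and $(\sqrt x+\sqrt y)^2\le2(x+y)$,
\[
|\E\,\hat w_j\theta_j|\le\frac12\,\E\Big|\int\hat w_j\,(p^\theta-p^{\theta^j})\Big|\le\sqrt{\E D_j(\theta)\cdot\E\hat w_j^2}.
\]
Summing over $j$ and using $\|\hat w\|\le1$ gives the bound $\sqrt{60\delta^2B}\le8\delta\sqrt B$. \qed

\subsection{Proof of Proposition \ref{prop:cert}}\label{apx:cert}

Sort all pairs $(x,k)\in\{\pm1\}^d\times[d]$ by $\langle x,w\rangle$, breaking ties by $k$ and then lexicographically by $x$. The \emph{key} of player $k$ is the rank of $(X_k,k)$, counted from zero and written with $L=d+\lceil\log_2d\rceil\le2d$ bits. The keys are distinct, and the winner has the largest.

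Let $k$ be the winner, and let $s$ be the longest common prefix of the two largest keys. These two keys begin with $s1$ and $s0$. Let $l$ be the smallest index of a player whose key begins with $s0$. Define $A_w(X):=(k,l,s)$. Property (i) is clear.

The event $A_w(X)=(k,l,s)$ occurs exactly when the following conditions hold:
\begin{itemize}
\itemsep0em
\item the key of $k$ begins with $s1$, and the key of $l$ begins with $s0$;
\item every key other than that of $k$ is smaller than $s10\cdots0$;
\item no player with index below $l$ has a key beginning with $s0$.
\end{itemize}
Each condition constrains the players separately, which proves (ii).

For (iii), independence and $k\ne l$ give
\[
\Prob\big(A_w=(k,l,s)\big)\le\Prob(\text{key of $k$ begins with }s1)\,\Prob(\text{key of $l$ begins with }s0).
\]
Fix $k$, $l$ and the length of $s$. Each factor on the right sums to at most $1$ over $s$. By Cauchy--Schwarz, $\sum_s\sqrt{\Prob(A_w=(k,l,s))}\le1$. There are at most $d^2L$ choices of $k$, $l$ and the length. By Jensen's inequality,
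\[
\mathsf H(A_w)\le2\ln\sum_a\sqrt{\Prob(A_w=a)}\le2\ln(d^2L)\le2\ln(2d^3). \tag*{\qed}
\]

\subsection{Proof of Proposition \ref{prop:sim}}\label{apx:sim}

Let $u_t$ be the sum of $\epsilon_{ti}$ over those records of agent $p_t$ that belong to the fixed set of $M$ copies of $\varphi$. It is determined by the past, and $\sum_tu_t\le\epsilon M$.

Fix the past and write $u=u_t$. The law of the next message depends on $X$ only through the winner's vector $x$. Call this law $Q_x$. Let $Q$ be the law of the message when all records are zero. Replacing the records one at a time gives $e^{-u}Q\le Q_x\le e^uQ$. For $u>0$ we can therefore write
\[
Q_x=e^{-u}Q+(1-e^{-u})\widetilde Q_x,\qquad
0\le\frac{d\widetilde Q_x}{dQ}\le\frac{e^u-e^{-u}}{1-e^{-u}}=1+e^u,
\]
where $\widetilde Q_x$ is a probability measure.

We generate step $t$ as follows. A public coin declares the step \emph{active} with probability $1-e^{-u}$. In an inactive step, the message is drawn from $Q$. In an active step, $A_{z^t}(X)$ is published, and the message is drawn from $\widetilde Q_{X_k}$, where $k$ is the winner. The server still sees only its seed and the messages, so the original transcript has the correct law. Let $\Pi$ consist of that transcript, the coins, and the published values $A_{z^t}(X)$.

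As reference measure, use the laws of the seed and the coins, counting measure for the published values, and the kernels $Q$ for the messages. The density of $\Pi$ given $X$ is then a product over the active steps. Each such step contributes the indicator of a level set of $A_{z^t}$ and the factor $d\widetilde Q_{X_k}/dQ$, with $k$ read from $\Pi$. By Proposition \ref{prop:cert}(i) and (ii), this product factors over the players. Thus $\Pi$ is rectangular, and so is each of its initial segments.

It follows that, at fixed $\theta$, the players remain independent given everything before step $t$. The coin is independent of $X$ given that past. In an active step, Proposition \ref{prop:cert}(iii) bounds the information in $A_{z^t}(X)$ by $2\ln(2d^3)$. The further information in the message is at most $\max_x\mathrm{KL}(\widetilde Q_x\|Q)\le u+\ln2$. The chain rule and $1-e^{-u}\le\min\{u,1\}$ now give
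\[
\MI_\theta(X;\Pi)\le\E_\theta\sum_t(1-e^{-u_t})\big(2\ln(2d^3)+u_t+\ln2\big)
\le\epsilon M\big(2\ln(2d^3)+2\big)\le8\epsilon M\ln d. \tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:bits}}\label{apx:lower}

Let $\bar\varphi(w):=\langle\bar X,w\rangle/\sqrt d$, where $\bar X$ is the average of $X_1,\dots,X_K$. We have $\E\|\bar X-\delta\theta\|\le\sqrt{d/K}$. Suppose that $\hat w\in\W$ is a function of a rectangular $\Pi$ with
\begin{equation}\label{eq:info}
\MI_\theta(X;\Pi)\le d/(2^{10}\delta^2)\quad\text{for all }\theta .
\end{equation}
Lemma \ref{lem:sdpi} then gives $|\E\langle\hat w,\theta\rangle|\le\sqrt d/4$, and so
\begin{equation}\label{eq:lin}
\E\,\bar\varphi(\hat w)\ge-\delta/4-1/\sqrt K .
\end{equation}

\textbf{Instance for (a).}
Use $K=d$ and $M$ copies of the loss \eqref{eq:hard}, so that $F=(M/I)\varphi$. Set
\[
\delta_0:=8\sqrt{\ln d/d},\qquad b:=d/(2^{13}\epsilon\ln d).
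\]
Each variable $-\langle X_k,\theta\rangle/d$ has mean $-\delta$ and is sub-Gaussian with variance proxy $1/d$. Hence
\[
\E\min_\W\varphi\le\E\,\varphi(-\theta/\sqrt d)\le-\delta+\sqrt{2\ln d/d}.
\]
Also $\varphi\ge\bar\varphi$, and $1/\sqrt d+\sqrt{2\ln d/d}\le\delta_0/4$ for $d\ge d_0$. So, for $\delta\in[\delta_0,1/2]$, condition \eqref{eq:info} implies
\begin{equation}\label{eq:gap}
\E\big[\varphi(\hat w)-\min_\W\varphi\big]\ge\delta/2 .
\end{equation}
By Proposition \ref{prop:sim}, \eqref{eq:info} holds if $\delta^2M\le b$.

\textbf{Instance for (b).}
Use $K=P$, and let $M\le I$ be a multiple of $P$. Agent $p$ holds $M/P$ copies of the linear loss $\langle X_p,\cdot\rangle/\sqrt d$, and its other records are zero. Then $F=(M/I)\bar\varphi$. Set
\[
\delta_0:=4/\sqrt P,\qquad b:=d/(2^{10}\epsilon).
\]
The transcript itself is rectangular. Its density relative to its law on the all-zero dataset is at most $e^{\epsilon M}$, so it carries at most $\epsilon M$ nats about $X$. Again \eqref{eq:info} holds if $\delta^2M\le b$. Since $\E\,\bar\varphi(-\theta/\sqrt d)=-\delta$, inequality \eqref{eq:lin} yields \eqref{eq:gap} with $\bar\varphi$ in place of $\varphi$, for $\delta\in[\delta_0,1/2]$.

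\textbf{Choice of parameters.}
In both cases $\delta_0\le1/2$, and we have shown that
\[
\Risk\ge\frac{M\delta}{2I}\qquad\text{whenever }\delta_0\le\delta\le\tfrac12\text{ and }\delta^2M\le b .
\]
If $\delta_0^2I\le b$, take $M=I$ and $\delta=\min\{1/2,\sqrt{b/I}\}$. Otherwise take $\delta=\delta_0$ and the largest admissible $M\le b/\delta_0^2$. For $d\ge d_0$, the number $b/\delta_0^2$ is at least $1$ in case (a) and at least $P$ in case (b). Hence $M\ge b/(2\delta_0^2)$. Either way,
\[
\Risk\ge\frac14\min\Big\{1,\ \sqrt{\frac bI},\ \frac b{\delta_0I}\Big\}.
\]
Substituting the two choices of $(\delta_0,b)$ proves Theorem \ref{thm:lower}.

\textbf{The corollary.}
Run the method on the loss \eqref{eq:hard} with $\delta=\max\{4\alpha,\,8\sqrt{\ln d/d}\}\le1/2$, and publish $A_{z^t}(X)$ in every step. Each answer depends on $X$ only through the winner's vector. As in Appendix \ref{apx:sim}, the resulting $\Pi$ is rectangular, and
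\[
\MI_\theta(X;\Pi)\le\tau\big(2\ln(2d^3)+\Gamma\ln2\big).
\]
If \eqref{eq:info} held, then by \eqref{eq:gap} the expected error would be at least $\delta/2>\alpha$. So the right side exceeds $d/(2^{10}\delta^2)$, which gives the claim. \qed

\end{document}
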